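# The viscosity exponent of grad-div stabilized P1isoP2/P0 elements on square grids with random diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the grad-div stabilized P1isoP2/P0 discretization of the Stokes equations on a square grid whose diagonals are flipped independently with a fixed probability in $(0,1)$. For a fixed $C^2$ solution with nonzero velocity and nonconstant pressure, we determine the root mean square $H^1$ velocity error up to constant factors. The mean is taken over all meshes outside a set of probability at most $h^{10}$. For a fixed stabilization parameter $\xi$ and $\xi h^2\le\nu\le\xi$, the error is of order $h\nu^{-1/4}$. On the unflipped mesh, the exponent in the known bound $h\nu^{-1/2}$ cannot be lowered. For $h\le\nu\le1$, the choice $\xi=\nu^{1/5}$ is of optimal order and gives the error $h\nu^{-1/5}$.

## 1. Introduction

This paper determines how the error of a grad-div stabilized Stokes discretization depends on the viscosity. On $\Omega=(0,1)^2$ we seek $(u_h,p_h)\in X_h\times M_h$ such that

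$$
\begin{aligned}
\nu(\nabla u_h,\nabla v)+\xi(\operatorname{div}u_h,\operatorname{div}v)+(\operatorname{div}v,p_h)&=f(v)&&\text{for }v\in X_h,\\
(\operatorname{div}u_h,q)&=0&&\text{for }q\in M_h,
\end{aligned}\tag{1.1}
$$

where $X_h\times M_h$ is the P1isoP2/P0 pair with no-slip boundary conditions. The right-hand side corresponds to a fixed Stokes solution $(u,p)$. We assume throughout that $u$ and $p$ are in $C^2(\bar\Omega)$, that $u\ne0$, and that $p$ is not constant.

Olshanskii and Reusken [11] proved that for $\xi=1$ and $\nu\le1$,

$$\|\nabla(u-u_h)\|\le Ch\nu^{-1/2}(\|u\|_2+\|p\|_1),\tag{1.2}$$

and they recommend $\xi$ of order one. In [7] the estimate is refined by means of the pointwise divergence-free discrete fields. The factor $\nu^{-1/2}$ disappears if these fields approximate optimally, and otherwise a bound of the form (1.2) remains. The limit $\xi\to\infty$ is studied in [3]. Locking on the standard uniform mesh is classical [2], and the influence of periodic patterns of diagonals on low order elements is analyzed in [1, 12].

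The experiments in [11] use a uniform triangulation of the square, with the diagonals left unspecified. On an $n\times n$ grid there are $2^{n^2}$ such triangulations, all with congruent elements. We ask which power of $\nu$ occurs on a typical one, and which $\xi$ is then best.

We flip each diagonal of the standard mesh independently with probability $\vartheta\in(0,1)$. After a set of meshes of probability at most $h^{10}$ is discarded, the root mean square $\mathcal E$ of $\|\nabla(u-u_h)\|$ satisfies

$$\mathcal E\asymp h\big((\xi/\nu)^{1/4}+\xi^{-1}\big).\tag{1.3}$$

This holds for small $h$ if $h\le\nu\le\xi\le1$, and also if $\xi$ is fixed and $\xi h^2\le\nu\le\xi$. The exponent $1/4$ does not depend on $\vartheta$, and the two terms balance at $\xi=\nu^{1/5}$. For fixed $\xi$ we also treat all smaller $\nu$, where the growth in (1.3) is eventually cut off. We know of no earlier result for grad-div stabilization in which an exponent strictly between $0$ and $1/2$ is shown to be exact.

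The mechanism is as follows. The triangles form strips bounded by diagonals. The grad-div term forces $\partial_xv_1$ to be nearly constant over $(\xi/\nu)^{1/2}$ consecutive triangles of a strip. A straight strip travels a distance proportional to this number, whereas a random strip travels its square root, in mean square.

Random strips are known to be percolation interfaces [13], and the linear growth of their mean square displacement is known from simulations and scaling arguments [14]. We prove the estimates of this kind that we need. The second moment method for the length of an interface goes back to [9]. No value of a nontrivial percolation exponent is used.

In §2 we describe the divergence in terms of strips, and in §3 we estimate how far strips travel. The velocity and pressure contributions to the error are treated in §4 and §5. They are combined in §6.

## 2. Preliminaries

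Let $h=1/n$. We divide $\Omega$ into $n^2$ square *cells*, whose sides are called *legs*. Independently, each cell is cut by its falling diagonal with probability $\vartheta$ and by its rising diagonal otherwise. This gives a triangulation $\mathcal T$. Joining edge midpoints gives a triangulation $\mathcal T'$ of the same kind with width $h/2$.

Let $V_h\subset X_h\subset H_0^1(\Omega)^2$ be the continuous piecewise linear fields on $\mathcal T$ and $\mathcal T'$. Let $M_h$ be the piecewise constants on $\mathcal T$ with zero mean. The pair $X_h\times M_h$ is LBB stable uniformly in $\mathcal T$. We write $Z_h\subset X_h$ for the discretely divergence-free fields and $I$ for nodal interpolation on $\mathcal T$.

The $L_2$ norm is $\|\cdot\|$, and $|g|_1$ is the sum of the absolute values of a discrete function $g$. Constants depend only on $\vartheta,u,p$, and $n$ is sufficiently large.

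Let $\lambda=\xi/\nu\ge1$. Define $U\in Z_h$ and $Sq\in Z_h$ as the minimizers of

$$\|\nabla(u-v)\|^2+\lambda\|\operatorname{div}v\|^2\qquad\text{and}\qquad\|\nabla v\|^2+\lambda\|\operatorname{div}v-q\|^2,$$

and let $K$ be the first minimum. Testing (1.1) with $Z_h$ gives

$$u_h=U+\xi^{-1}Sp.\tag{2.1}$$

The map $S$ is linear and vanishes on $(\operatorname{div}Z_h)^\perp$. By minimality,

$$\|\nabla Sq\|^2\le\lambda\|q\|^2,\qquad\|\nabla S\operatorname{div}v\|\le\|\nabla v\|\quad(v\in Z_h).\tag{2.2}$$

Each triangle has one horizontal and one vertical leg. Joining triangles across common legs partitions $\mathcal T$ into *strips*. A strip $\gamma$ is either closed or ends in two boundary legs, and $|\gamma|$ denotes its number of triangles.

For a function $g$ on the legs, let $Dg|_T$ be its value on the horizontal leg of $T$ minus its value on the vertical leg. For $v\in V_h$, let $s(v)$ equal $\partial_xv_1$ on horizontal legs and $-\partial_yv_2$ on vertical legs. Then

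$$\operatorname{div}v=Ds(v).\tag{2.3}$$

A function $g$ is of the form $s(v)$ exactly when it vanishes on $\partial\Omega$ and has sum zero along every grid line. The indicator of the legs of a closed strip lies in the kernel of $D$.

The same statements hold for $\mathcal T'$ and $X_h$. We call the additional lines of the fine grid *midlines*. A triangle $T\in\mathcal T$ consists of a middle triangle $T_0$, a triangle $T_1$ at the right angle, and two further triangles $T_2,T_3$. Every fine leg on a midline belongs to exactly one middle triangle.

Every strip splits into two fine strips. In each of its triangles, one of them passes through $T_1$ and the other through $T_2,T_0,T_3$. Checking on the nodal basis gives, for $v\in X_h$,

$$2\nabla Iv|_T=\nabla v|_{T_1}+\nabla v|_{T_2}+\nabla v|_{T_3}-\nabla v|_{T_0}.$$

Hence

$$\|\nabla Iv\|\le2\|\nabla v\|,\qquad\|\operatorname{div}Iv\|\le2\|\operatorname{div}v\|.\tag{2.4}$$

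We use short closed strips to correct line sums. A vertex is *singular* if no diagonal ends there. A cell is *isolated* if its diagonal meets no other diagonal. A block of $m\times m$ cells, with local coordinates in $[0,m]^2$, is *rich* if the following two conditions hold.

- (a) For all integers $i,j\in[1,m-1]$ there are integers $i',j'\in[2,m-2]$ such that $(i',j)$, $(i',j')$ and $(i,j')$ are singular.
- (b) For all half-integers $i,j\in[\frac32,m-\frac32]$ there are $i',j'$ of the same kind such that the cells with these three centres are isolated.

For given $(i,j)$ there are at least $cm-C$ choices of $(i',j')$ involving disjoint sets of cells. Each succeeds with probability at least $c$. Thus a block fails to be rich with probability at most $Ce^{-cm}$.

Let $\mathcal G$ be the event that all blocks of side $\lceil C_0\log n\rceil$ in $\Omega$ are rich. We fix $C_0$ so that $\mathbb P(\mathcal G)\ge1-h^{10}$, and write $\mathbb E_*$ for expectation conditioned on $\mathcal G$.

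For each cell $Q$ and $3\le m\le n$, fix a block of side $m$ in $\Omega$ containing $Q$ and all cells that touch it. Let $B_Q$ be the smallest rich one among these, and let $\rho_Q$ be its side. Then

$$\mathbb P(\rho_Q=m)\le Ce^{-cm},\qquad\rho_Q\le C\log n\ \text{ on }\mathcal G.\tag{2.5}$$

A function on the legs is *balanced* if its horizontal and vertical sums agree. On $\mathcal T'$ we require this separately for the coarse grid lines and for the midlines. Indicators of closed strips are balanced.

**Lemma 2.1.** *Assume $\mathcal G$. Let $g=\sum_Qg_Q$, where each $g_Q$ is a balanced function on the legs of $\mathcal T$ (respectively $\mathcal T'$), supported on legs in $B_Q$ that do not lie on $\partial B_Q$. Then there is $v\in V_h$ (respectively $X_h$) with*

$$\operatorname{div}v=Dg,\qquad\|\nabla v\|^2\le Ch^2\sum_Q\rho_Q^5|g_Q|_1^2.$$

*Proof.* Consider $\mathcal T$ first. Write $[a]$ for the unit vector belonging to a line $a$. Since $g_Q$ is balanced, its vector of line sums is a combination of vectors $[a]+[b]$, with $a$ horizontal and $b$ vertical. The absolute values of the coefficients sum to at most $C|g_Q|_1$.

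The strip around the singular vertex $a\cap b$, if there is one, has line sums $2([a]+[b])$. We have

$$[a]+[b]=([a]+[b'])-([a']+[b'])+([a']+[b]).$$

By (a), we can therefore remove all line sums by subtracting multiples of indicators of such strips.

On $\mathcal T'$ we proceed in three steps.

1. The outer fine strip around a singular vertex has sum 2 on each of the four adjacent midlines. By (a), such strips remove the sums on the four outermost midlines of $B_Q$.
2. The fine strip adjacent to an isolated diagonal has sum 2 on the two midlines through its cell, and meets no other midline. By (b), such strips remove the remaining midline sums.
3. The inner fine strips around singular vertices meet no midline. They remove the sums on the coarse lines.

In both cases the corrected function is $s(v_Q)$ for a field $v_Q$ supported in $B_Q$. It satisfies $\operatorname{div}v_Q=Dg_Q$ and $|\nabla v_Q|\le C|g_Q|_1$. Put $v=\sum v_Q$. The Cauchy–Schwarz inequality with the summable weights $(1+\operatorname{dist}(x,Q)/h)^{-3}$ gives $|\nabla v(x)|^2\le C\sum\rho_Q^3|\nabla v_Q(x)|^2$. Integration completes the proof. □

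## 3. The strips of a random triangulation

In this section the grid is infinite and has unit width, and distances are measured in the maximum norm. We regard $\mathcal T$ as a rescaled part of this triangulation.

Call a vertex even or odd according to the sum of its coordinates. The diagonals joining even vertices form critical bond percolation on a square lattice, with parameters $\vartheta$ and $1-\vartheta$. The odd diagonals form its dual.

Orient each strip with the even vertices on its left. Let $Y_j$, $j\in\mathbb Z$, be the midpoints of the successive legs, with $Y_0$ on a given leg $e$. Define

$$\Delta_k(e)=\max_{|j|\le k}|Y_j-Y_0|,\qquad\pi(r)=\mathbb P(\Delta_\infty\ge r),\qquad\ell(r)=r^2\pi(r).$$

Integer translations and reflections in the diagonal directions preserve the model. Hence the law of $\Delta_k(e)$ does not depend on $e$.

There are four classes of legs modulo parity-preserving translations. The successor map is a bijection that commutes with these translations. By mass transport, the configuration seen from $Y_j$ is therefore stationary in $j$ when the class of $e$ is chosen uniformly.

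Up to a bounded change in $r$, the event $\Delta_\infty\ge r$ says that an even path and an odd path (two *arms*) lead from the endpoints of $e$ to distance $r$. We use the following standard facts.

**(P1)** There is $\eta\in(0,\frac12]$ such that $c\,r/R\le\pi(R)/\pi(r)\le C(r/R)^\eta$ for $1\le r\le R$. For legs $e,e'$ at distance $t$,

$$\mathbb P\big(\Delta_\infty(e)\ge R,\ \Delta_\infty(e')\ge R\big)\le C\pi(\min\{t+1,R\})\,\pi(R).$$

**(P2)** A strip started on a grid line reaches distance $R$ from that line before returning to it with probability at most $C/R$.

**(P3)** Fix two disjoint polygonal corridors leaving a square. Scale this figure by a large $R$ and centre the square at $e$. With probability at least $c\pi(R)$, the even arm runs through the square and the first corridor to its end, and the odd arm does the same in the second corridor. Here $c$ depends on the figure.

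These facts follow from the box-crossing property, arm separation and quasi-multiplicativity. See [8, 10], and [4, §6] for $\vartheta=\frac12$. For general $\vartheta$, box crossing is proved in [5] and the arm estimates in [6].

For (P2) and the lower bound in (P1) one also uses the usual counting argument. Count the strips that cross a slab of width $R$ from a boundary segment of length $R$. Their number has bounded mean, by box crossing and the BK inequality, and it is positive with probability at least $c$. One then applies translation invariance.

From (P1) and the monotonicity of $\pi$ we obtain

$$c\,R/r\le\ell(R)/\ell(r)\le(R/r)^2\quad(1\le r\le R),\qquad\sum_{t\le R}t\pi(t)\le C\ell(R).\tag{3.1}$$

Consider a strip started on the line $x=0$ and oriented to the right. Let $\sigma(r,k)$ be the probability that it reaches $x=r$ within $k$ steps without returning to $x=0$.

**Lemma 3.1.** *There is $c_0>0$ such that $\sigma(r,k)\le CR^{-1}e^{-cr/R}$ for all positive integers $r\ge R$ and $k\le c_0\ell(R)$.*

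*Proof.* We may assume that $R$ is large, since otherwise the statement is void for small $c_0$. Suppose that the strip has just reached $x=a\ge R$ for the first time, without returning to $x=0$. We show that, given the cells visited so far, it needs more than $c_0\ell(R)$ further steps to reach $x=a+R$ with probability at least $c$. Applying this for $a=R,2R,\dots$ and using (P2) proves the lemma.

Translate so that the current leg $z$ has its midpoint at the origin. The polygon $\Gamma$ through the previous midpoints cuts the slab $-a\le x\le0$ into an upper and a lower part. The even vertices of the visited triangles lie in the upper part and are connected by diagonals of these triangles. The same holds for the odd vertices in the lower part.

The diagonals of the unvisited cells may be taken from an independent configuration $\omega'$. For a leg $e$ within distance $R/100$ of $(R/2,0)$, let $A_e$ be the event that $\omega'$ contains the following two paths in $|x|<R$.

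- An even path from $e$ meets the half-line $\{x=0,\ y<0\}$ only at its last vertex, and arrives there from the left.
- An odd path from $e$ does the same for the half-line $\{x=0,\ y>0\}$.

Apply (P3) to corridors that wind around the origin in opposite directions and at different distances. This gives $\mathbb P(A_e)\ge c\pi(R)$. By (P1) and (3.1), the number $N$ of events $A_e$ that occur satisfies $\mathbb EN\ge c\ell(R)$ and $\mathbb EN^2\le C\ell(R)^2$. The Paley–Zygmund inequality gives $\mathbb P(N>c_0\ell(R))\ge c$.

It remains to show that on $A_e$ the strip visits $e$ before it reaches $x=R$. The even path enters the slab only through its upper part and ends in its lower part, so it crosses $\Gamma$. Let $v$ be the vertex at which it is first about to use a visited cell. Up to $v$ the path is present in the actual configuration, and $v$ lies in the upper part.

We claim that $v$ belongs to a visited triangle. Otherwise $v$ is the right-angle vertex of an unvisited triangle whose odd hypotenuse belongs to a visited one. This unvisited triangle is disjoint from $\Gamma$ and hence lies in the lower part, which is a contradiction.

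Thus the even endpoints of $e$ and $z$ are joined by an even path in $-a\le x<R$. The same argument applies to the odd endpoints. Together with $e$ and $z$, the two paths form a Jordan curve, which a strip can cross only at $e$ or $z$. The starting point of $\Gamma$ lies outside this curve. Hence the strip enters its interior at $z$ and leaves at $e$, and in between it stays in $x<R$. □

**Lemma 3.2.** *For $r,k\ge1$,*

$$\mathbb P(\Delta_k\ge r)\le C\pi(r)\min\{1,k/\ell(r)\}^2.\tag{3.2}$$

*Moreover, $\mathbb E\Delta_k^2\le Ck$ and $\mathbb E\min\{\Delta_\infty,n\}^2\le C\ell(n)$.*

*Proof.* For (3.2) we may assume $k\le c_1\ell(r)$ with $c_1$ small. Let $R$ be the least positive integer with $c_0\ell(R)\ge k$. By (3.1), $\ell(R)\le Ck$ and $R\le t:=\lfloor r/2\rfloor$.

Let $H$ be the largest displacement to the right during the steps $0,\dots,k$. At least $H-t$ slabs $a\le x\le a+t$, $a\in\mathbb Z$, are crossed from left to right during these steps. For each of them, take the last visit to $x=a$ before the first visit to $x=a+t$. These times are distinct, and each starts a crossing of the type counted by $\sigma(t,k)$. Stationarity gives

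$$\mathbb E(H-t)_+\le k\sigma(t,k).$$

The other directions and negative times are handled by symmetry. Lemma 3.1 and (3.1) now yield

$$\mathbb P(\Delta_k\ge r)\le\frac{Ck}{rR}e^{-cr/R}\le\frac{Ck}{r^2}\Big(\frac Rr\Big)^2\le\frac{Ck}{r^2}\frac{\ell(R)}{\ell(r)}\le C\pi(r)\frac{k^2}{\ell(r)^2}.$$

Consequently $\mathbb E\Delta_k^2\le C\sum_{r=2^j}\min\{\ell(r),k^2/\ell(r)\}$. This is at most $Ck$, because $\ell(2^j)$ grows geometrically. The last assertion follows from (3.1). □

**Lemma 3.3.** *Fix a leg $e$ and a Euclidean unit vector $d$. There are $A,c>0$ such that for every large $R$ there is $k\le A\ell(R)$ with*

$$\mathbb P\big(d\cdot(Y_k-Y_0)\ge R/2,\ \Delta_\infty\le AR\big)\ge c\pi(R).$$

*Proof.* By (P3), both arms reach the half-plane $d\cdot(x-Y_0)\ge R$ with probability at least $c\pi(R)$. By (P1), we may also require $\Delta_\infty\le A_0R$ for a large constant $A_0$. On this event the strip is closed and encloses one of the arms, so it reaches the same half-plane.

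Every leg $e'$ of such a strip has $\Delta_\infty(e')\ge R/4$. By (P1) and (3.1), the expectation of its length on this event is at most $C\ell(R)\pi(R)$. By Markov's inequality we may therefore also require length at most $A\ell(R)$, with $A\ge A_0$. The probability is still at least $c\pi(R)$.

Divide $[0,A\ell(R)]$ into $N$ nearly equal intervals with integer left endpoints. By stationarity and (3.2), the strip moves by more than $R/4$ during one of them with probability at most $CN(A/N)^2\pi(R)$. For a large fixed $N$, discarding this event leaves probability at least $c\pi(R)$. One of the $N$ left endpoints then has the required property. □

## 4. The velocity contribution to the error

We put

$$\Phi=\min\{h^2\lambda^{1/2},\pi(n)\}=h^2\min\{\lambda^{1/2},\ell(n)\},\qquad\varphi=\partial_xu_1=-\partial_yu_2.$$

The function $\varphi$ vanishes on $\partial\Omega$. It is not identically zero, since $u\ne0$.

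**Theorem 4.1.** *For $\lambda\ge1$ we have $\mathbb E_*K\le C\Phi$.*

*Proof.* By LBB stability, any $v\in V_h$ can be moved into $Z_h$ by a correction whose $H^1$ norm is at most $C\|\operatorname{div}v\|$. Hence

$$K\le C\big(\|\nabla(u-v)\|^2+\lambda\|\operatorname{div}v\|^2\big)\quad\text{for all }v\in V_h.\tag{4.1}$$

We construct $v$ by averaging $\varphi$ along strips. Number the triangles of a strip consecutively, and let $\varphi_j$ be the value of $\varphi$ at the $j$th centroid. On a closed strip, extend this sequence periodically. On an open strip, replace the two end values by zero and extend by odd reflection about both ends.

For an integer $k\ge1$, let $\psi_j$ be the mean of $\varphi_{j-k},\dots,\varphi_{j+k}$. For $k=\infty$, take the mean over a period. This defines a function $\psi_T$ that vanishes on all triangles with a boundary leg.

Choose a leg $e$ of the $j$th triangle $T$. Put $\Delta_T=2+\Delta_{k+2}(e)$ for finite $k$, and $\Delta_T=2+\min\{\Delta_\infty(e),n\}$ for $k=\infty$. Then

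$$|\varphi_{j+i}-\varphi_j|\le Ch\Delta_T\quad\text{for }|i|\le k+1.$$

If a reflection is involved, both triangles lie within $Ch\Delta_T$ of $\partial\Omega$, where $\varphi$ vanishes, so the bound remains true.

Define $\bar s$ on an interior leg as the mean of $\psi$ over the two adjacent triangles, and put $\bar s=0$ on $\partial\Omega$. For the two legs $e$ of $T$ we obtain

$$|\psi_T-s(Iu)(e)|\le Ch\Delta_T,\qquad\big|D\bar s|_T\big|\le Ch\Delta_T/k.\tag{4.2}$$

In particular, $D\bar s=0$ if $k=\infty$.

For a leg $e$ of a triangle $T\subset Q$, set

$$g_Q(e)=\tfrac12\big(\psi_T-s(Iu)(e)\big)\pm h^{-2}\int_e(Iu-u)\cdot n_Q.$$

Here $n_Q$ is the outer normal, and the plus sign is taken on horizontal legs. The last term is $O(h)$ and cancels between adjacent cells. Thus $\sum g_Q=\bar s-s(Iu)$, and $g_Q$ vanishes on $\partial\Omega$.

The first term has imbalance $-h^{-2}\int_Q\operatorname{div}Iu$. The second has the opposite imbalance, because $\operatorname{div}u=0$. Hence $g_Q$ is balanced. Adding $Iu$ to the field of Lemma 2.1 gives $v\in V_h$ with

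$$\operatorname{div}v=D\bar s,\qquad\|\nabla(u-v)\|^2\le Ch^2+Ch^4\sum_Q\sum_{T\subset Q}\rho_Q^5\Delta_T^2.\tag{4.3}$$

The event $\rho_Q=m$ depends only on the square $\Lambda$ of $(2m+1)^2$ cells centred at $Q$. Outside $\Lambda$, the strip consists of excursions starting at the $O(m)$ legs of $\partial\Lambda$. Each excursion, stopped on return to $\Lambda$, is independent of the cells in $\Lambda$. Its displacement in $k+2$ steps is at most $\Delta_{k+2}$ of its starting leg. Therefore

$$\mathbb E[\Delta_T^2;\rho_Q=m]\le C\,\mathbb P(\rho_Q=m)\,\big(m^2+m\,\mathbb E\Delta_T^2\big).$$

By (2.5), $\mathbb E_*[\rho_Q^5\Delta_T^2]\le C\,\mathbb E\Delta_T^2$.

Lemma 3.2 and (4.1)–(4.3) now give $\mathbb E_*K\le Ch^2(k+\lambda/k)$ for finite $k$. We take $k=\lceil\lambda^{1/2}\rceil$. For $k=\infty$ they give $\mathbb E_*K\le Ch^2\ell(n)$. □

The matching lower bound holds for the gradient alone.

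**Theorem 4.2.** *For $\lambda\ge1$ we have $\mathbb E_*\|\nabla(u-U)\|^2\ge c\Phi$.*

*Proof.* Choose $x^*\in\Omega$ with $\nabla\varphi(x^*)\ne0$. Apply Lemma 3.3 with $d$ in the direction of this gradient. Take a disc in $\Omega$ around $x^*$ on which $|\nabla\varphi-\nabla\varphi(x^*)|\le|\nabla\varphi(x^*)|/(8A)$.

Let $R$ be large and $R/n$ small. Consider the legs of one class in the concentric disc of half the radius. On the event of Lemma 3.3, the strip of such a leg stays in the larger disc, and

$$|\varphi(hY_k)-\varphi(hY_0)|\ge chR.$$

Let $\Sigma$ be $h^2$ times the sum of the squares of these differences, over the legs for which the event occurs. Then $\mathbb E\Sigma\ge ch^2\ell(R)$. Since $\Sigma\le C$, conditioning on $\mathcal G$ changes this expectation by $O(h^{10})$.

By (2.3), the change of $s(IU)$ over $k$ steps is at most the sum of $|\operatorname{div}IU|$ over the $k$ triangles passed. Each leg occurs at most once as $Y_k$, and each triangle is passed at most $k$ times in total. The Cauchy–Schwarz inequality and (2.4) give

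$$\Sigma\le C\big(h^2+\|\nabla(u-U)\|^2+k^2\|\operatorname{div}U\|^2\big).\tag{4.4}$$

Write $\Phi=h^2L$. For small $\varepsilon>0$ and large $\varepsilon L$, let $R\le n$ be the largest integer with $\ell(R)\le\varepsilon L$. By (3.1), $\ell(R)\ge\varepsilon L/4$ and $R/n\le\varepsilon^{1/2}$. Since $k\le A\varepsilon L$ and $L^2\le\lambda$, we have $k^2\|\operatorname{div}U\|^2\le A^2\varepsilon^2K$. Theorem 4.1 and (4.4) yield

$$c\varepsilon\Phi\le Ch^2+C\,\mathbb E_*\|\nabla(u-U)\|^2+C\varepsilon^2\Phi.$$

Fixing $\varepsilon$ small proves the claim when $L$ exceeds a constant. For bounded $L$ we use $\|\nabla(u-U)\|\ge ch$. This holds because $\nabla U$ is piecewise constant, while $\nabla u$ is a nonconstant $C^1$ function. □

## 5. The pressure contribution to the error

The direct estimate from (2.2) is $\|\nabla Sp\|\le Ch\lambda^{1/2}$, which would hide the result of §4. To improve it, we first describe $\operatorname{div}Z_h$.

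Let $W$ be the piecewise constants on $\mathcal T'$. For $q\in W$ and a strip $\gamma$ of $\mathcal T$, let $|q|_\gamma$ be the sum of $|q|$ over the fine triangles in $\gamma$. For a fine strip $\gamma'$, let $\chi_{\gamma'}$ alternate between $1$ and $-1$ along $\gamma'$ and vanish elsewhere. Let $\chi_0$ be the indicator of all middle triangles.

By (2.3), each $\chi_{\gamma'}$ is orthogonal to $\operatorname{div}X_h$. So is $\chi_0$, because $s(v)$ has sum zero on each midline. Let $W_0\subset W$ consist of the functions that have zero mean on every $T\in\mathcal T$ and are orthogonal to all $\chi_{\gamma'}$. Then $\operatorname{div}Z_h\subset W_0\cap\chi_0^\perp$.

The orthogonal projection $P:W\to W_0$ acts on each strip separately, and

$$|Pq|_\gamma\le C|q|_\gamma.\tag{5.1}$$

To see this, subtract the coarse means from the two functions $\chi_{\gamma'}$ belonging to $\gamma$. On $(T_1,T_2,T_0,T_3)$ they become, up to order and sign,

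$$\tfrac14(3,-1,-1,-1)\quad\text{and}\quad\tfrac14(-1,3,-5,3).$$

These vectors are independent, so the Gram matrix of the two functions in counting measure is at least $c|\gamma|$ times the identity. Their coefficients in $q-Pq$ are therefore at most $C|q|_\gamma/|\gamma|$, which proves (5.1).

**Lemma 5.1.** *Assume $\mathcal G$. For $r\in W_0\cap\chi_0^\perp$ there is $v\in Z_h$ with $\operatorname{div}v=r$ and*

$$\|\nabla v\|^2\le Ch^2\log^6n\,\Big(\sum_\gamma|\gamma|\,|r|_\gamma^2+|r|_1^2\Big).$$

*Proof.* Summation along the fine strips gives a function $g$ with $Dg=r$, $g=0$ on $\partial\Omega$, and $|g|\le|r|_\gamma$ on $\gamma$. Split $g=\sum g_Q$, sharing the values on common sides equally between the cells.

Let $\beta_Q$ be the sum of $r$ over the two middle triangles of $Q$. The imbalance of $g_Q$ on the midlines is $\beta_Q$. On the coarse lines it is

$$\tfrac12\sum_{T\subset Q}\big(r|_{T_1}+r|_{T_2}+r|_{T_3}-r|_{T_0}\big)=-\beta_Q.$$

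We have $\sum\beta_Q=0$, and the effective resistance between two points of the $n\times n$ grid is $O(\log n)$. Hence there is a flow $F$ between adjacent cells with net outflows $\beta_Q$ and $\sum F^2\le C|r|_1^2\log n$.

For each pair of adjacent cells, choose a fine leg on their common side and a midline leg in one of them. Transfer the appropriate amounts $\pm F$ on these legs between the two functions $g_Q$. This balances every $g_Q$ and preserves their sum. Lemma 2.1 and (2.5) give the estimate, and $v\in Z_h$ because $r$ has zero coarse means. □

Next we construct a field that accounts for the leading part of $p$. Let $\hat b$ be piecewise linear on $\mathcal T'$ and zero at the vertices of $\mathcal T$. At the midpoint of an edge $x_ix_j$ of $\mathcal T$, give it the value

$$-\tfrac1{12}\big(p(x_j)-p(x_i)\big)(x_j-x_i).$$

Let $b\in X_h$ be obtained by setting its boundary values to zero. This field is tangential on every edge of $\mathcal T$, so $b\in Z_h$. Also $\|\nabla b\|\le Ch$.

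On a middle triangle, $\operatorname{div}\hat b=0$. On the corner triangle at a vertex $x_i$ of $T$, it equals $\frac12(p(x_i)-\bar p)$, where $\bar p$ is the mean of $Ip$ on $T$. Thus $\operatorname{div}\hat b$ is the fine mean of $Ip$ minus its coarse mean. It follows that

$$Sp=S\operatorname{div}b+Sq_1+Sq_2.\tag{5.2}$$

Here $q_1\in W$ is the fine mean of $p-Ip$, so $|q_1|\le Ch^2$. The function $q_2=\operatorname{div}(\hat b-b)$ is $O(h)$ and is supported in the triangles with a boundary leg.

**Theorem 5.2.** *For $\lambda\ge1$,*

$$\|\nabla Sp\|^2\le C(h^2+\lambda h^3),\qquad\mathbb E_*\|\nabla Sp\|^2\le C(h^2+\Phi^2)\log^{13}n.$$

*Proof.* The first bound follows from (2.2) and (5.2).

For the second, assume $\mathcal G$. On each triangle whose right angle is at a singular vertex, let $y=(0,-1,2,-1)$ on $(T_1,T_2,T_0,T_3)$. Put $y=0$ elsewhere. These triangles form closed strips of length four, on which the alternating sums cancel. Hence $y\in W_0$.

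There are at least $cn^2/\log^2n$ singular vertices. Therefore

$$(y,\chi_0)\ge c\log^{-2}n,\qquad\|P\chi_0\|\ge(y,\chi_0)/\|y\|\ge c/\log n.$$

Consider first a possibly random $q\in W$ with $|q|\le\mu$, where $\mu$ is deterministic. Choose $\kappa$ so that $r=Pq-\kappa P\chi_0$ is orthogonal to $\chi_0$. Then $Sq=Sr$ and $|\kappa|\le C\mu\log n$. By (5.1), $|r|_\gamma\le C\mu|\gamma|\log n$. Since $|\gamma|\le2n^2=\sum_\gamma|\gamma|$, Lemma 5.1 and (2.2) give

$$\|\nabla Sq\|^2\le C\mu^2\log^8n\sum_\gamma|\gamma|^2.$$

The sum counts pairs of triangles on the same strip. By (P1), its expectation is at most

$$Cn^2\sum_{t\le n}t\pi(t)^2\le Cn^4\pi(n)^2\log n.$$

We also have $\|\nabla Sq\|^2\le\lambda\mu^2$. Together these bounds give

$$\mathbb E_*\|\nabla Sq\|^2\le C\mu^2n^4\Phi^2\log^9n.\tag{5.3}$$

This applies to $q_1$ with $\mu=Ch^2$.

For $q_2$ we have $|q_2|_\gamma\le Ch$ and $|q_2|_1\le C$. Put

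$$q_3=\frac{(Pq_2,\chi_0)}{(y,\chi_0)}\,y,\qquad r=Pq_2-q_3\in W_0\cap\chi_0^\perp.$$

By (5.1), $|q_3|\le Ch^2\log^2n$ and $|q_3|_1\le C$. Hence $|r|_\gamma\le Ch$ and $|r|_1\le C$. Lemma 5.1 and (2.2) give $\|\nabla Sr\|^2\le Ch^2\log^6n$. Finally, $Sq_2=Sr+Sq_3$, and (5.3) applies to $q_3$. □

**Lemma 5.3.** *On every mesh, and for all $\nu>0$ and $\xi\ge0$, we have $\|\nabla(u-u_h)\|\ge ch/(\nu+\xi)$.*

*Proof.* Testing the error equation with $b$ gives

$$(p,\operatorname{div}b)\le(\nu+\xi)\|\nabla(u-u_h)\|\,\|\nabla b\|.$$

The hat function of an interior edge midpoint has integral $h^2/4$. Summing over the interior edges of $\mathcal T$, we find

$$(p,\operatorname{div}b)=-(\nabla p,b)=\frac{h^2}{48}\sum\big[(p(x_j)-p(x_i))^2+O(h^3)\big]\ge ch^2.$$

The claim follows from $\|\nabla b\|\le Ch$. □

## 6. The discretization error and the choice of $\xi$

Let $\mathcal E^2=\mathbb E_*\|\nabla(u-u_h)\|^2$ and $\delta=\eta/4$, with $\eta$ from (P1).

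**Theorem 6.1.** *Let $\vartheta\in(0,1)$, and let $(u,p)$ be a $C^2(\bar\Omega)$ solution with $u\ne0$ and $p$ nonconstant. Assume $0<\nu\le\xi$, and either $\nu\ge\xi h$ or $\xi\ge h^\delta$. Then, for $n\ge n_0$,*

$$\mathcal E^2\asymp\min\big\{h^2(\xi/\nu)^{1/2},\ \pi(n)\big\}+h^2\xi^{-2}.\tag{6.1}$$

*The constants and $n_0$ depend only on $\vartheta$, $u$ and $p$.*

*Proof.* We first show that

$$\xi^{-2}\,\mathbb E_*\|\nabla Sp\|^2\le Ch^2\xi^{-2}+Ch^\delta\Phi.\tag{6.2}$$

If $\lambda\le n$, this follows from the first bound in Theorem 5.2.

If $\lambda>n$, then $\xi\ge h^\delta$ by assumption, and (P1) gives $ch^{3/2}\le\Phi\le Ch^\eta$. Hence $h^2+\Phi^2\le Ch^{4\delta}\Phi$. The second bound in Theorem 5.2 now gives (6.2).

The upper bound in (6.1) follows from (2.1), Theorem 4.1 and (6.2). For large $n$, Theorem 4.2 and (6.2) give $\mathcal E^2\ge c\Phi-Ch^2\xi^{-2}$. Lemma 5.3 gives $\mathcal E^2\ge ch^2\xi^{-2}$. A suitable convex combination of these two inequalities is the lower bound. □

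**Corollary 6.2.** *For $\vartheta$ and $(u,p)$ as in Theorem 6.1 and large $n$, the following hold.*

- *For fixed $\xi>0$ and $\xi h^2\le\nu\le\xi$, we have $\mathcal E\asymp h\nu^{-1/4}$. Here the constants and $n_0$ also depend on $\xi$.*
- *For $h\le\nu\le1$, we have $\inf_{\xi\ge0}\mathcal E\asymp h\nu^{-1/5}$. This order is attained by $\xi=\nu^{1/5}$.*

*Proof.* Since $\pi(n)\ge ch$, we have $\Phi\asymp h^2\lambda^{1/2}$ for $\lambda\le n^2$. This proves the first statement.

Now let $h\le\nu\le1$. For $\nu\le\xi\le1$, formula (6.1) reduces to (1.3), whose two terms are equal at $\xi=\nu^{1/5}$. For $\xi\ge1$ it gives $\mathcal E\ge ch\nu^{-1/4}$. For $\xi\le\nu$, Lemma 5.3 gives $\mathcal E\ge ch/\nu$. □

*Remark 1.* On the standard mesh ($\vartheta=0$), the exponent in (1.2) cannot be lowered. All fine strips are open and have at most $4n$ triangles. By (2.3), $\|\partial_xv_1\|\le Cn\|\operatorname{div}v\|$ for $v\in X_h$.

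Take $p=0$, so that $\lambda\|\operatorname{div}u_h\|^2\le\|\nabla u\|^2$. For $\lambda=An^2$ with a large constant $A$, we get $\|\partial_xu_{h,1}\|\le\frac12\|\partial_xu_1\|$. The error therefore stays bounded below as $h\to0$. For the same data and any $\vartheta\in(0,1)$, Theorems 4.1 and 4.2 give an error of order $h^{1/2}$. We do not claim that the random mesh is better for every value of $\nu$.

*Remark 2.* The minimum in (6.1) changes branch at $\nu=\xi\ell(n)^{-2}$. For fixed $\xi$ and smaller $\nu$, the error remains of order $\pi(n)^{1/2}$, which tends to zero with $h$. This plateau reflects approximation by exactly divergence-free fields, that is, by curls of $C^1$ quadratic splines. Its rate depends on the two-arm exponent, whereas the exponents $1/4$ and $1/5$ in Corollary 6.2 do not.

## Concluding remarks

For the *discretization error*, independent flips of any fixed proportion $\vartheta\in(0,1)$ of the diagonals lead to the exact viscosity exponent $1/4$, in the ranges stated above. It results from the linear growth of the mean square displacement along a strip.

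For the *stabilization parameter*, the velocity and pressure contributions have orders $h(\xi/\nu)^{1/4}$ and $h/\xi$. For $h\le\nu\le1$, the best value therefore decreases like $\nu^{1/5}$.

The analysis is restricted to the stationary problem in two dimensions without a zero order term. By Markov's inequality, the upper bounds hold on most individual meshes. The lower bound for the velocity contribution is proved only in mean square. The range in which both $\xi<h^\delta$ and $\nu<\xi h$ is not covered by Theorem 6.1.
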